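# Beyond Common Protocols for Decentralized Bandits in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Sankararaman and Sankararaman obtain logarithmic regret in matching markets under the sequential preference condition (SPC) and under the weaker condition of uniqueness consistency. Their agents run one protocol in lockstep. We ask what the two conditions deliver when each agent instead runs a no-regret bandit algorithm of its own choice. Both turn out to be exact boundaries. All no-swap-regret learners attain sublinear stable regret, whichever stable pairs have left, if and only if the market is uniqueness consistent. For no-external-regret learners the exact condition is SPC. For every market and agent, we also determine the exponent with which swap regret is amplified into stable regret. Finally, we give a parameter-free algorithm with $O(K\sqrt{T\log T})$ swap regret against any adversary. When all agents use it, their stable regret is $O(NK\log(T)/\Delta^2)$ up to a lower-order term, on a class strictly larger than the uniqueness-consistent markets. It needs no phases, communication or collision signal.

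## 1 Introduction

Participants in an online marketplace learn what they like while they compete for it. The bandit model of two-sided matching [14] isolates this problem. There, $N$ agents repeatedly propose to $K$ arms, each arm accepts its favourite proposer, and accepted agents receive noisy rewards. Regret is measured against the agent-optimal stable matching.

Basu, Sankararaman and Sankararaman [1] prove $O(NK\log(T)/\Delta^2)$ regret for their algorithm UCB-D4 in two steps. They first treat SPC, where a single order of the stable pairs serves both sides of the market. They then treat the $\alpha$-condition, where a *left order* serves the agents and a *right order* serves the arms. This condition is equivalent to uniqueness consistency [11]: the stable matching remains unique whichever stable pairs leave.

UCB-D4 is a protocol, with assigned indices, synchronized phases and messages sent through collisions. Later protocols reach logarithmic regret in all markets [12, 21], so the two conditions may look like artifacts of one proof. We show that they answer a basic question.

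> *In which markets do agents find the stable matching when they agree on nothing, and each runs an arbitrary no-regret algorithm?*

### 1.1 Main Contributions

**1. Exact boundaries.** Theorem 1 answers the question for external and for swap regret, and for two goals: sublinear stable regret and convergence to stability. If the guarantee must survive departures, the answers are precisely SPC and uniqueness consistency (Corollary 1).

**2. The cost of having no protocol.** In every market, an agent's regret against its worst stable partner is bounded by a multiple of the largest swap regret. The best possible multiple has order $\Delta^{-d}$ as $\Delta\to0$. Here $d$ counts the stages that the *arm-proposing* Gale–Shapley algorithm needs to secure that partner (Theorem 2). The right order forces $d\le N-1$. With uniqueness alone, $d$ can be $N^2-1$.

**3. Logarithmic regret without a protocol.** We design a no-swap-regret algorithm whose leading regret term matches the worst-case order of UCB-D4 (Theorem 3). The bound holds on the whole class of markets in which no-swap-regret learners are guaranteed to converge. The coordination-free logarithmic bounds of [6, 15] do not go beyond SPC.

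### 1.2 Related Work

The closest results concern particular coordination-free algorithms. Maheshwari, Mazumdar and Sastry [15] use collision signals to obtain $O(C\,NK\log(T)/\Delta^2)$ regret in $\alpha$-reducible markets, a subclass of SPC. Their factor $C$ can be exponential in $N$. Etesami and Srikant [6] study the same proposal game as we do, and prove logarithmic regret for exponential weights under SPC. For general markets, [6] and [17] give specially designed rules that converge with high probability, without a logarithmic regret bound. Coordinated protocols cover all markets and can have better rates [12, 13, 21]. We do not improve on those rates.

It is known that no-swap-regret learners avoid dominated actions (see [16]) and that no-external-regret learners need not [18]. Wu, Xu and Yao [20] construct a family of games in which small swap regret is amplified exponentially. They also give an algorithm that eliminates iteratively dominated actions in polynomial time. Theorem 2 finds the exact amplification exponent of every matching market. Our elimination argument extends the dual induction of [1], using the classical description of deferred acceptance by deletions [8, 9].

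Our algorithm uses the stationary-distribution method for internal regret [2, 4], and draws on log-barrier and product-form bandit updates [19, 22]. Bandit swap regret $O(K\sqrt T)$ is due to Ito [10]. Simultaneous adversarial and logarithmic guarantees are well known for external regret [23].

## 2 System Model

**Agents and arms.** There are $N$ agents and $K\ge\max(N,2)$ arms. Arm $k$ ranks the agents by a strict order $>_k$. Agent $j$ has an unknown reward distribution on $[0,1]$ for each arm, with means $\mu_{jk}>0$ that differ across arms. A *market* consists of the rankings of both sides. An *instance* of the market is a choice of distributions inducing these rankings. Its *gap* $\Delta\le1/2$ is the least of the numbers $\mu_{jk}$ and $|\mu_{jk}-\mu_{jl}|$, $k\ne l$.

In round $t$ the agents play a profile $P(t)\in[K]^N$, using independent private randomness. Arm $k$ is *blocked* for $j$ if some $i>_kj$ plays it. A blocked arm pays zero, and any other arm pays a fresh sample. Agents observe only their own rewards. Write
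$$u_j(k,P)=\mu_{jk}\,\mathbf 1\{k\text{ is not blocked for }j\text{ in }P\}.$$

**Stable matching.** A profile is a stable matching if its entries are distinct and every arm that an agent prefers to its own is blocked for that agent. There is an agent-optimal stable matching $k^*$ and an agent-pessimal one $k^\circ$, and all stable matchings use the same arms [7, 8]. We label the arms so that $k^*_j=j$. Every stable matching is a *strict equilibrium*: a lone deviator earns strictly less.

**Stable regret.** Let $\nu_T(P)$ be the expected number of rounds $t\le T$ with $P(t)=P$. For any finite measure $\nu$ on profiles, put
$$R_j(\nu)=\sum_P\nu(P)\big(\mu_{jj}-u_j(P_j,P)\big),\qquad U(\nu)=\nu(P\text{ is not a stable matching}).$$
Define $R_j^\circ$ in the same way with $\mu_{jk^\circ_j}$ in place of $\mu_{jj}$. For $\nu=\nu_T$ we write $R_j(T)$, $R^\circ_j(T)$ and $U(T)$.

**Learners.** A *learner* is a single-agent bandit algorithm. An *environment* draws reward vectors $r(t)\in[0,1]^K$ adaptively, with $r(t)$ independent of the learner's choice $I_t$ given the past. The learner's *swap regret* is
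$$\max_{\phi:[K]\to[K]}\ \mathbb E\sum_{t\le T}\big(r_{\phi(I_t)}(t)-r_{I_t}(t)\big).$$
Its *external regret* is the same maximum over constant maps $\phi$. A learner is *no-swap-regret* or *no-external-regret* if the corresponding quantity is at most $o(T)$, uniformly over environments.

Each agent in a market faces such an environment. Put
$$D_j(k,l)=\sum_{P:\,P_j=k}\nu(P)\big(u_j(l,P)-u_j(k,P)\big).$$
The two regrets of agent $j$ are then the values at $\nu=\nu_T$ of
$$\mathrm{Swap}_j(\nu)=\sum_k\max_lD_j(k,l),\qquad \mathrm{Ext}_j(\nu)=\max_l\sum_kD_j(k,l).$$

## 3 Achieving $o(T)$ Regret with Arbitrary Learners

**Two graphs.** We encode the orders of [1] by two directed graphs on $[N]$.

- A *left edge* $j\to i$ means that agent $j$ prefers arm $i$ to arm $j$.
- A *right edge* $j\to i$ means that arm $j$ prefers agent $i$ to agent $j$.

By stability, no agent $j$ prefers an unmatched arm to arm $j$. The **$\alpha$-condition** says that each graph is acyclic, and **SPC** [5] says that their union is acyclic. A left or right order lists the agents so that all edges of that kind point backwards. The definitions in [1] allow any stable matching, but one with a left order is Pareto efficient for the agents and hence equals $k^*$.

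A *submarket* is what remains after some pairs of $k^*$ and some unmatched arms leave. **Uniqueness consistency** says that every submarket has a unique stable matching. Karpov [11] proves that it is equivalent to the $\alpha$-condition when $K=N$. The case $K>N$ follows because all stable matchings use the same arms.

We call a market **solvable** if its stable matching is unique and its left graph is acyclic.

**Definition 1.** Fix a class of learners. A market is *regret-free* for the class if $R_j(T)\le o(T)$ for all $j$, in every instance and for every assignment of learners from the class to the agents. It is *convergent* for the class if $U(T)=o(T)$ under the same quantifiers.

**Theorem 1.** *Each condition in the table is necessary and sufficient.*

| | no-swap-regret learners | no-external-regret learners |
|---|---|---|
| regret-free | (a) the stable matching is unique | (b) no infinite walk in the union of the graphs starts with a right edge |
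| convergent | (c) the market is solvable | (d) SPC holds |

**Corollary 1.** *Every submarket is regret-free for no-swap-regret learners if and only if the market is uniqueness consistent. Every submarket is regret-free for no-external-regret learners if and only if SPC holds. Both statements remain true with "convergent" in place of "regret-free".*

The proofs are in Appendix B.

***1. Separating the conditions.*** Consider the market
$$\text{agents: }\ 1{:}\ 1>2>3,\quad 2{:}\ 1>2>3,\quad 3{:}\ 2>3>1,$$
$$\text{arms: }\ 1{:}\ 3>1>2,\quad 2{:}\ 2>1>3,\quad 3{:}\ 3>1>2.$$
Its left edges are $3\to2\to1$ and its only right edge is $1\to3$. It satisfies the $\alpha$-condition but not SPC. Agent 3 can use occasional gains on arm 2 to offset visits to arm 1, where it blocks agent 1. External regret permits this bookkeeping, and swap regret does not.

***2. Solvability is much weaker than the $\alpha$-condition.*** Draw all rankings uniformly and independently. With probability at least $1-2N^2/K$, the agents' first and second choices are $2N$ distinct arms. The second choices are then unmatched in every stable matching, so each agent must get its first choice and the market is solvable. On this event, each of $\lfloor N/2\rfloor$ disjoint pairs of agents independently forms a right cycle with probability $1/4$. The $\alpha$-condition therefore has conditional probability at most $(3/4)^{\lfloor N/2\rfloor}$.

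***3. Meaning of necessity.*** The failing learners are built for the given instance, although their no-regret guarantee holds in every environment. The theorem describes what that guarantee implies. Particular algorithms may do better.

**Depth.** Start from $\mathcal A_j^0=[K]$. Call arm $l$ *secure for $j$ at stage $s$* if no $i>_lj$ has $l\in\mathcal A_i^s$, and set
$$\mathcal A_j^{s+1}=\{k:\ \mu_{jk}\ge\mu_{jl}\text{ for every }l\text{ secure for }j\text{ at stage }s\}.$$
This is arm-proposing deferred acceptance, written as simultaneous deletions. The *depth* $d_j$ is the first stage at which $k^\circ_j$ is secure for $j$. It depends only on the market, and it is finite by Lemma 1 below.

**Theorem 2.** *Fix any market and any agent $j$.*

*(i) In every instance, for any learners and any $T$,*
$$R_j^\circ(T)\le2\,(N/\Delta)^{d_j}\max_i\mathrm{Swap}_i(\nu_T).$$

*(ii) Let $d_j\ge1$ and $0<\Delta\le1/(6NK^2)$. There are an instance with gap $\Delta$, a number $\varepsilon>0$, and learners with swap regret at most $\varepsilon T+o(T)$ in every environment, such that for all large $T$,*
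$$R_j^\circ(T)\ge\tfrac12\,(6NK^2\Delta)^{-d_j}\,\varepsilon T.$$

*(iii) Always $d_j\le N(K-1)$. If $j$ has position $r$ in a right order, then $d_j\le r-1$. Some solvable market with $K=N+1$ has $\max_jd_j=N^2-1$.*

The proof is in Appendix C. The two orders of [1] thus have different roles. The left order turns low regret into convergence. The right order guarantees uniqueness and keeps the exponent linear in $N$.

## 4 Achieving $O(\log(T))$ Regret without a Protocol

Standard swap-regret bounds, inserted into Theorem 2, give stable regret of order $\sqrt T$ with an exponential coefficient. The following algorithm improves both the rate and the leading coefficient.

For each ordered pair of arms, it keeps a positive *slack* $x_{kl}$. A large slack is evidence against replacing plays of $k$ by plays of $l$.

> **Algorithm 1: Slack Balancing (for one agent).**
>
> Set $x_{kl}=2K$ for all $k\neq l$. In every round:
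>
> 1. Compute $w_k=\sum_{l\ne k}1/x_{kl}$ for all $k$.
> 2. Let $p$ be the probability vector with $p_lw_l=\sum_{k\ne l}p_k/x_{kl}$ for all $l$.
> 3. Play $I\sim p$, receive the reward $r$, and put $g=(1+r)/2$.
> 4. For each $l\ne I$, add $g+4w_I$ to $x_{Il}$.
> 5. For each $k\ne I$ with $w_k\le1/4$, subtract $g\,p_k/p_I$ from $x_{kI}$.

The vector $p$ is the stationary law of the Markov chain with jump rates $1/x_{kl}$, so it is unique and positive. The algorithm knows only $K$, and it treats a collision as an ordinary zero reward.

## 5 Main Results for Slack Balancing

**System parameters.** A *mistake* is a pair $(j,t)$ with $P_j(t)\ne j$. Let $M(T)$ count the mistakes up to round $T$. Both $R_j(T)$ and $U(T)$ are at most $\mathbb EM(T)$. The *equilibrium margin* is
$$\Delta_*=\min_{j,\;k\ne j}\big(\mu_{jj}-u_j(k,k^*)\big)\ge\Delta.$$
It is at least $\min(\Delta_{\min},\min_j\mu_{jj})$, where $\Delta_{\min}$ is the gap below the stable arms used in [1].

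**Theorem 3.** *(i) In every environment, Algorithm 1 has swap regret at most*
$$4K^2+23K\sqrt{T\log(1+T)}.$$

*(ii) If all agents run Algorithm 1 in an instance of a solvable market, then*
$$\mathbb EM(T)\le\frac{2048\,NK}{\Delta_*^2}\log T+O(\log\log T),$$
*where the implied constant depends only on the means and the arms' rankings.*

The proof is in Appendix D.

***1. The transient.*** Our bound on the implied constant is exponential in the size of the market. It does not multiply $\log T$.

***2. Departures.*** Under uniqueness consistency, part (ii) also holds when stable pairs leave at arbitrary fixed, unannounced times and a departed arm pays zero (Appendix D.4).

***3. Other games.*** The proof uses the market only through Lemma 2. Part (ii) therefore holds in any $N$-player game with $K$ actions each and rewards in $[0,1]$ that is solvable by iterated strict dominance by pure actions. Mistakes are then counted from the surviving profile.

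### 5.1 Key Insights into the Proof of Theorem 3

**Regret that scales with use.** The product of all slacks never decreases. This lets us bound the regret for replacing $k$ by $l$ by $O(K+K\sqrt{n_k\log T})$, where $n_k$ is the expected number of plays of $k$. A dominated arm is then played $O(\log T)$ times. Iterating gives a logarithmic bound with an exponential coefficient.

**Lock-in.** The same product shows that an agent with few past mistakes has a small probability of making another. After polylogarithmically many rounds, the agents rarely disturb one another. The exponential coefficient is paid only in the initial period and on a rare failure event.

## 6 Conclusion

SPC and uniqueness consistency are the exact conditions under which external and swap regret, respectively, control stable regret in all submarkets. Wherever no-swap-regret learning is guaranteed to converge, one simple learner does so with logarithmic regret. We leave open whether its transient can be made polynomial while keeping both guarantees of Theorem 3.

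## Appendix A: Structural Results

**Lemma 1.** *The sets $\mathcal A_j^s$ decrease and are constant from stage $N(K-1)$ on. At that stage, the best secure arm of $j$ is $k_j^\circ$.*

*Proof.* Smaller sets make more arms secure, so the sets decrease by induction. No agent loses its favourite arm, so at most $N(K-1)$ deletions occur. A stage without a deletion is final.

No pair of a stable matching is ever deleted. Indeed, suppose all its pairs are present at stage $s$. Every arm that $j$ prefers to its partner is held by a higher-ranked agent, so it is not secure for $j$. The pairs therefore survive to stage $s+1$.

Now consider the final sets. Assign each arm $l$ lying in some $\mathcal A_i$ to its highest-ranked such agent $i$. Then $l$ is secure for $i$ and lies in $\mathcal A_i$, so it is the best secure arm of $i$. The assignment is thus injective. If $j$ had no secure arm, then $\mathcal A_j=[K]$, and all $K$ arms would be assigned to the other $N-1$ agents. So every $j$ has a best secure arm $b_j\in\mathcal A_j$. These arms are distinct by the definition of security.

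If $j$ prefers $l$ to $b_j$, then $l\in\mathcal A_j$, so $l=b_i$ for some $i>_lj$. Hence $b$ is stable. All arms worse than $b_j$ have been deleted for $j$, so $b=k^\circ$. ∎

**Lemma 2.** *In a solvable market, the sequence extends to decreasing sets $(\mathcal A_j^s)_{s\le L}$ with $\mathcal A_j^L=\{j\}$ and the following property. For each $k\notin\mathcal A_j^{s+1}$ there is an arm $l(k)$ such that*
$$u_j(l(k),P)-u_j(k,P)\ge\Delta\quad\text{whenever }P_i\in\mathcal A_i^s\text{ for all }i\ne j.\tag{1}$$

*Proof.* In the original stages, take $l(k)$ to be the best secure arm. By Lemma 1 and uniqueness, at the end arm $j$ is secure for $j$ and all worse arms are deleted.

Add $N$ stages that reduce $\mathcal A_j$ to $\{j\}$, one agent at a time in the left order. If $j$ prefers arm $i$ to arm $j$, then agent $i$ is already confined to arm $i$, and $i>_ij$ by stability. So arm $i$ pays $j$ zero, while arm $j$ pays $\mu_{jj}\ge\Delta$. For arms deleted earlier, the earlier choice of $l(k)$ still works. ∎

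Given a measure $\nu$, let $B_s=\nu(P_i\notin\mathcal A_i^s\text{ for some }i)$, so $B_0=0$. The left side of (1) is always at least $-1$. Therefore
$$\Delta\,\nu(P_j\notin\mathcal A_j^{s+1})\le\sum_{k\notin\mathcal A_j^{s+1}}D_j(k,l(k))+2B_s.\tag{2}$$

The next lemma is a bandit version of a standard device for implementing correlated equilibria (see [3]).

**Lemma 3.** *Fix an instance, $\varepsilon\ge0$, $\eta>0$, and a probability distribution $\nu$ with $\mathrm{Swap}_j(\nu)\le\varepsilon$ for all $j$. There are learners with swap regret at most $\varepsilon T+o(T)$, uniformly over environments, whose joint play satisfies $\limsup_T\|\nu_T/T-\nu\|_1\le\eta$. The same holds with external regret in both places.*

*Proof.* Fix a sequence of profiles $Q(t)$ in which each $P$ occurs $t\nu(P)+O(t^{2/3})$ times among the first $t$ terms. Almost every i.i.d. sample from $\nu$ has this property.

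In round $t$, agent $j$ plays a uniform arm with probability $t^{-1/4}$, and otherwise plays $Q_j(t)$. It forms the importance-weighted estimates $\hat r_l(t)\le Kt^{1/4}$. For each map $\phi$ in the relevant class it tracks
$$Z_\phi(t)=\sum_{s\le t}\big(\hat r_{\phi(Q_j(s))}(s)-\hat r_{Q_j(s)}(s)\big).$$
At the first time $\tau\ge t_0$ at which some $Z_\phi(\tau)$ exceeds $\varepsilon\tau+\tau^{7/8}$, it switches permanently to a fresh copy of Algorithm 1.

In any environment, $Z_\phi(\tau\wedge T)\le\varepsilon T+o(T)$ surely. The estimates are unbiased and there are $O(T^{3/4})$ uniform plays in expectation. So the regret up to the switch is at most $\varepsilon T+o(T)$. After the switch it is $o(T)$ by Theorem 3(i), whose proof does not use this lemma.

In the market, consider the run in which switching is disabled. The conditional means of the increments of $Z_\phi$ sum to at most $\varepsilon t+O(t^{3/4})$. By Azuma's inequality, $Z_\phi(t)$ exceeds its threshold with probability at most $\exp(-ct^{1/4})$ for some $c>0$ and all large $t$. For large $t_0$, the actual run therefore agrees with this run forever with probability at least $1-\eta/2$. In the run without switching, $\nu_T/T\to\nu$. ∎

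## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 Sufficiency

Part (a) follows from Theorem 2(i), because $k^\circ=k^*$. For (c), inequality (2) gives
$$B_{s+1}\le(N/\Delta)\big(\max_i\mathrm{Swap}_i(\nu_T)+2B_s\big).$$
Hence $U(T)\le B_L=o(T)$.

For (b) and (d), let $F$ be the set of agents from which no infinite walk starts in the union of the graphs. Suppose that all out-neighbours of $j$ play their own arms. Then arm $j$ is not blocked for $j$, and every better arm is blocked. Thus
$$\mathrm{Ext}_j(\nu_T)\ge\Delta\,\nu_T(P_j\ne j)-2\sum_{i:\,j\to i}\nu_T(P_i\ne i).$$
No edge leaves $F$, and the graph on $F$ is acyclic. Induction gives $\nu_T(P_j\ne j)=o(T)$ for all $j\in F$. Under SPC we have $F=[N]$, which proves (d).

Under the condition in (b), every agent who can block arm $j$ for $j$ belongs to $F$. Therefore
$$R_j(T)\le\mathrm{Ext}_j(\nu_T)+\nu_T(\text{arm }j\text{ is blocked for }j)\le o(T).$$

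### B.2 Necessity

By Lemma 3, it suffices to find a finite measure with nonpositive swap regret (or external regret) for all agents, and with $R_j>0$ or $U>0$ as required. We identify profiles with point masses and write $W$ for a sufficiently large number.

**Two stable matchings.** Choose $j$ with $k^\circ_j\ne j$. The measure $k^\circ$ has zero swap regret and $R_j>0$, which proves (a).

Let $Q$ be $k^\circ$ with agent $j$ moved to arm $j$. That arm is occupied in $k^\circ$, so $Q$ is not a matching. Take $\nu=Wk^*+Wk^\circ+Q$. Each arm that an agent plays under $\nu$ is its arm in one of two strict equilibria of mass $W$. Hence all $D_i(k,l)\le0$, while $U(\nu)>0$.

**A left cycle.** Let $S\ne\emptyset$ be the set of agents from which an infinite left walk starts. For $j\in S$, let $\pi(j)$ be the favourite arm of $j$ among those indexed by $S$. Then $j$ prefers $\pi(j)$ to arm $j$. Choose a cycle of $\pi$, and form $Q$ from $k^*$ by moving each agent $j$ on the cycle to $\pi(j)$. This matching improves on $k^*$ for these agents, so it is unstable.

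Take $\nu=Wk^*+Q$. Strictness gives $D_j(j,l)\le0$. A moved agent $j$ plays $\pi(j)$ only in $Q$. Any arm that it prefers to $\pi(j)$ is blocked in $k^*$ by an agent outside $S$, who does not move. So $D_j(\pi(j),l)\le0$ as well. Together with the previous case, this proves (c).

**An infinite walk starting with a right edge $i\to h$.** Follow the walk until a vertex first repeats. This gives a set $V\ni i$ and a map $\pi:V\to V$ along edges, with $\pi(i)=h$ and at most two preimages per vertex.

Choose the instance as follows. For every agent $j$, let $\mu_{jj}=1/2$, place the better means in $[3/4,1]$, and place the worse means in $[11/24,1/2)$. Let $Q_v$ be $k^*$ with agents $v$ and $\pi(v)$ exchanging arms. Let $Q'$ be $k^*$ with agent $h$ moved to arm $i$. Take
$$\nu=Wk^*+\sum_{v\in V}Q_v+4Q'.$$

Compare the play of $v\in V$ with the constant arm $v$. In $Q_v$ it earns at least $1/4$ more than that arm would. For a left edge it earns at least $3/4$. For a right edge it earns at least $11/24$, while arm $v$ is blocked. The remaining terms in which $v$ leaves arm $v$ have mass at most $6$. In each it wins its arm and loses at most $1/24$. Its regret to arm $v$ is therefore nonpositive.

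Agents outside $V$ never leave their arms. For every agent, regret to any other constant arm is negative when $W$ is large. So all external regrets are nonpositive.

Agent $i$ is blocked in $Q'$, which costs it $2$ in total. It gains at most $1/2$ in each of at most three exchanges. Hence $R_i(\nu)\ge1/2$ and $U(\nu)>0$, which proves (b).

Finally, if SPC fails, there is a left cycle or a cycle containing a right edge. The last two constructions then prove (d), since no-swap-regret learners are also no-external-regret learners. ∎

### B.3 Proof of Corollary 1

The $\alpha$-condition and SPC pass to submarkets, so sufficiency follows from Theorem 1. Conversely, each of the four properties implies the corresponding one for no-swap-regret learners. It therefore forces uniqueness in every submarket, which is the $\alpha$-condition. The left graph is then acyclic, so every cycle of the union contains a right edge. For no-external-regret learners, either (b) or (d) excludes such a cycle. ∎

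## Appendix C: Proof of Theorem 2

**Part (i).** Put $S=\max_i\mathrm{Swap}_i(\nu_T)$. Suppose agent $i$ has a secure arm at stage $s$, and let $l$ be the best one. For $k\notin\mathcal A_i^{s+1}$,
$$D_i(k,l)\ge\Delta\,\nu_T(P_i=k)-\nu_T(P_i=k,\ l\text{ is blocked for }i).$$
Arm $l$ can be blocked only by an agent playing outside its stage-$s$ set. Summing over $k$ and $i$ gives $B_{s+1}\le(N/\Delta)(S+B_s)$. Since $N/\Delta\ge2$, it follows that $S+B_s\le2(N/\Delta)^sS$. Comparing with the constant arm $k^\circ_j$, which is secure at stage $d_j$, gives $R_j^\circ(T)\le S+B_{d_j}$.

**Part (ii).** Write $d=d_j$ and $\rho=6NK^2\Delta\le1$. Give each agent's $r$-th choice the mean $1-(r-1)\Delta\ge1/2$.

Call $(i,k)$ an *intrusion* if arm $k$ is vacant in $k^\circ$ or strictly prefers $i$ to its partner there. By stability, $i$ prefers $k_i^\circ$ to $k$. Let $\lambda(i,k)$ be the first stage $s$ with $k\notin\mathcal A_i^s$, which is finite by Lemma 1. Put
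$$a(i,k)=\rho^{\max(d-\lambda(i,k),\,0)}.$$

Let $(i,k)$ be an intrusion with $s=\lambda(i,k)\ge2$. Let $l$ be an arm that $i$ prefers to $k$ and that is not blocked for $i$ in $k^\circ$. As $k\in\mathcal A_i^{s-1}$, arm $l$ is not secure for $i$ at stage $s-2$. Choose $h>_li$ with $l\in\mathcal A_h^{s-2}$. Then $(h,l)$ is an intrusion with $\lambda(h,l)\ge s-1$, so
$$a(h,l)\ge\rho\,a(i,k).\tag{3}$$

Build $\nu$ from three kinds of terms:

- a large mass $W$ on $k^\circ$;
- for each intrusion $(i,k)$, mass $a(i,k)$ on $k^\circ$ with $i$ moved to $k$;
- for each $(i,k,l)$ as above, mass $6K\Delta\,a(i,k)$ on $k^\circ$ with $i$ moved to $k$ and $h$ moved to $l$.

Every moved agent wins its arm. Fix an intrusion $(i,k)$ and write $a=a(i,k)$. It takes the role of $(h,l)$ for at most $NK$ other intrusions. By (3),
$$\nu(P_i=k)\le a+K\cdot6K\Delta\,a+NK\cdot6K\Delta\,a/\rho\le3a.$$

Replacing $k$ by a worse arm gains nothing. Replacing it by a better arm $l$ gains at most $K\Delta$ per unit mass, so at most $3K\Delta a$ in total.

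If $\lambda(i,k)\ge2$, then $l$ is blocked for $i$ on mass at least $6K\Delta a$ of the profiles with $P_i=k$. This mass comes from a term of the second kind if $l$ is blocked in $k^\circ$, and of the third kind otherwise. Each unit of it loses at least $1/2$, so $D_i(k,l)\le0$.

If $\lambda(i,k)=1$, then $D_i(k,l)\le3K\Delta\rho^{d-1}$. Finally, $D_i(k_i^\circ,l)\le0$ for large $W$. Thus
$$\mathrm{Swap}_i(\nu)\le3K^2\Delta\,\rho^{d-1}\le\rho^d/2.$$

Agent $j$ never earns more than $\mu_{jk^\circ_j}$ under $\nu$. Since $k_j^\circ$ is not secure for $j$ at stage $d-1$, some intrusion $(i,k_j^\circ)$ has $\lambda\ge d$ and hence $a=1$. It blocks $j$, so $R_j^\circ(\nu)\ge1/2$. Let $m$ be the total mass of $\nu$. Apply Lemma 3 to $\nu/m$ with $\varepsilon=\rho^d/(2m)$ and $\eta=1/(5m)$.

**Part (iii).** The first bound is Lemma 1. For the second, we show by induction on $r$ that arm $j$ is secure for $j$ at stage $r-1$. Any $i>_jj$ has a position $q<r$, and by stability it prefers arm $i$ to arm $j$. By induction $j\notin\mathcal A_i^q$, which proves the claim. Lemma 1 then gives $k^\circ_j=j$, so $d_j\le r-1$.

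For the example, enumerate all agent–arm pairs as
$$e_s=(s\bmod N,\ s\bmod(N+1)),\qquad0\le s<N^2+N.$$
Agents prefer larger $s$, and arms prefer smaller $s$. Suppose that exactly $e_0,\dots,e_{r-1}$ are deleted at a stage $r<N^2$. Then exactly $e_0,\dots,e_{N+r}$ are secure, so exactly $e_0,\dots,e_r$ are deleted at stage $r+1$. By induction, all pairs become secure, and the last does so at stage $N^2-1$. Hence $k^\circ$ gives every agent its favourite arm, and the market is solvable. ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal F_t$ be the full history through round $t$, and $x(t)$ the slacks after that round. The quantities $p$ and $w$ of a round are those computed at its start.

### D.1 A single learner

Let $n_k(t)$ count the plays of arm $k$ through round $t$, and put $H(t)=\sum_{s\le t}w_{I_s}^2$.

**Lemma 4.** *On every sample path, $w_k\le1/2$ and $2\le x_{kl}(t)\le2K+3n_k(t)$. The product $\Pi=\prod_{k\ne l}x_{kl}$ never decreases, and*
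$$H(t)\le2K\sum_k\log(1+n_k(t))\le2K^2\log(1+t).$$

*Proof.* Initially the slacks are positive and $w_k<1/2$. Suppose that at the start of a round they are positive and all $w_k\le1/2$. Write $w=w_I$.

Step 5 multiplies each $x_{kI}$ by a factor $1-y_k$ with $0\le y_k\le gp_k/(p_Ix_{kI})$. The balance equation at $I$ gives $\sum_ky_k\le gw\le1/2$. So a slack at most halves, and it decreases only in a row with $w_k\le1/4$. Positivity and $w_k\le1/2$ are therefore preserved, and they imply $x_{kl}\ge2$. Row $k$ increases only when $k$ is played, and then by at most $3$ per entry.

Step 4 multiplies $\Pi$ by at least $1+(g+4w)w$, and Step 5 multiplies it by at least $1-gw$. The combined factor is at least
$$1-g^2w^2+4w^2(1-gw)\ge1+w^2\ge e^{w^2/2}.$$
Hence $H(t)\le2\log(\Pi(t)/\Pi(0))$. To conclude, use $x_{kl}(t)/(2K)\le1+n_k(t)$. ∎

Put $g_k=(1+r_k)/2$. Given the past and the reward vector, the expected change of $x_{kl}$ in a round is
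$$p_k(g_k+4w_k)-p_kg_l\mathbf 1\{w_k\le1/4\}\ \le\ p_k\Big(\frac{r_k-r_l}2+8w_k\Big).\tag{4}$$
Sum this from any stopping time $\sigma\le T$ and use $x_{kl}(T)>0$. This gives
$$\mathbb E\Big[\sum_{t=\sigma+1}^T\mathbf 1\{I_t=k\}(r_l-r_k)\,\Big|\,\mathcal F_\sigma\Big]\le2x_{kl}(\sigma)+16\,\mathbb E\Big[\sum_{t=\sigma+1}^T\mathbf 1\{I_t=k\}\,w_k\,\Big|\,\mathcal F_\sigma\Big].\tag{5}$$
Take $\sigma=0$ and $l=\phi(k)$, and sum over the arms $k$ with $\phi(k)\ne k$. By Cauchy–Schwarz, $\sum_tw_{I_t}\le\sqrt{T\,H(T)}$. Part (i) now follows from Lemma 4.

**Lemma 5 (Lock-in).** *Suppose that arms other than $a$ were played at most $n$ times in the first $t\ge1$ rounds. Then in round $t+1$,*
$$1-p_a\le C_K(n+1)^{K^2}/t,$$
*where $C_K$ depends only on $K$.*

*Proof.* We may assume $t\ge2n$, as otherwise $C_K\ge2$ suffices. Some run of consecutive plays of $a$ has length at least $t/(2(n+1))$. During this run, each entry of row $a$ gains at least $1/2$ per round. At its end, and hence also at time $t$,
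$$\Pi\ge\Big(\frac t{4(n+1)}\Big)^{K-1}.$$
At time $t$, the $K-1$ entries of row $a$ are at most $4Kt$, and the other $(K-1)^2$ entries are at most $2K(n+1)$. So every $x_{al}$ is at least $c_Kt/(n+1)^{K(K-1)}$, for some $c_K>0$. The balance equation at $a$ now gives
$$\frac{1-p_a}{2K(n+1)}\le\sum_{k\ne a}\frac{p_k}{x_{ka}}=p_aw_a\le\frac{K(n+1)^{K(K-1)}}{c_K\,t}.\qquad∎$$

### D.2 A logarithmic bound from any stopping time

From now on all agents run Algorithm 1 in a solvable instance. A superscript $j$ marks the variables of agent $j$. Unspecified constants depend only on the means and the arms' rankings.

**Lemma 6.** *For every $T\ge2$ and every stopping time $\sigma\le T$,*
$$\mathbb E[M(T)-M(\sigma)\mid\mathcal F_\sigma]\le C\big(M(\sigma)+\log T\big).$$

*Proof.* Let $\nu(P)$ be the conditional expected number of rounds in $(\sigma,T]$ with profile $P$. For $k\ne j$, Lemma 4 gives $x^j_{kl}(\sigma)\le2K+3M(\sigma)$. Insert this and the inequality $16w\le\Delta/2+128w^2/\Delta$ into (5). Using Lemma 4 again,
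$$\sum_{k\notin\mathcal A_j^{s+1}}D_j(k,l(k))\le K\big(4K+6M(\sigma)\big)+\frac\Delta2\,\nu(P_j\notin\mathcal A_j^{s+1})+\frac{256K^2\log(1+T)}\Delta.$$
Together with (2), this yields $B_{s+1}\le C'(M(\sigma)+\log T+B_s)$. Iterate from $B_0=0$. The conditional expected number of mistakes is at most $NB_L$. ∎

### D.3 The leading term

Let $T$ be large, and define
$$n=\lceil\log^2T\rceil,\qquad t_1=\Big\lceil\frac{4NC_K(n+1)^{K^2}}{\Delta_*}\Big\rceil<T,\qquad\sigma=T\wedge\min\{t\ge t_1:M(t)>n\}.$$
Then $M(\sigma)-M(t_1)\le n+N$. Lemma 6, applied from time $0$ with horizon $t_1$, gives
$$\mathbb EM(t_1)=O(\log\log T).\tag{6}$$

**The rounds in $(t_1,\sigma]$.** In such a round, Lemma 5 bounds the conditional mistake probability $q_j$ of each agent by $\Delta_*/(4N)$. All agents other than $j$ thus follow $k^*$ with probability at least $1-\Delta_*/4$. For agent $j$, the conditional mean reward of arm $j$ therefore exceeds that of every other arm by at least $\Delta_*/2$. Define
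$$Y(t)=\sum_j\sum_{k\ne j}x^j_{kj}(t)+\sum_{s\le t}\sum_j\mathbf 1\{P_j(s)\ne j\}\Big(\frac{\Delta_*}4-8w^j_{P_j(s)}\Big).$$
By (4), the increments of $Y$ in these rounds have nonpositive conditional means.

If agent $j$ makes a mistake, it contributes $g-4w+\Delta_*/4\in[-2,2]$ to the increment. Otherwise its contribution has absolute value at most $q_j/(1-q_j)\le2q_j$. The conditional second moment of the increment is therefore at most $5N\sum_jq_j$. Let $Z$ be the sum of the conditionally centred increments over $(t_1,\sigma]$. Then
$$Y(\sigma)-Y(t_1)\le Z,\qquad\mathbb EZ=0,\qquad\mathbb EZ^2\le5N\,\mathbb E[M(\sigma)-M(t_1)]\le5N(n+N).\tag{7}$$

We bound $Y(\sigma)-Y(t_1)$ from below using three facts.

- The first sum in $Y$ is positive at time $\sigma$, and it is at most $2NK^2+3M(t_1)$ at time $t_1$.
- We have $\Delta_*/4-8w\ge\Delta_*/8-128w^2/\Delta_*$.
- If $\sigma>t_1$, each agent has made at most $n+1$ mistakes by time $\sigma$. So Lemma 4 gives, in all cases, $H^j(\sigma)-H^j(t_1)\le2K\log(1+T)+2K^2\log(n+2)$.

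Combining them with (7), on every sample path,
$$\frac{\Delta_*}8\big(M(\sigma)-M(t_1)\big)\le\frac{256NK\log T}{\Delta_*}+3M(t_1)+Z+O(\log\log T).\tag{8}$$
Taking expectations and using (6),
$$\mathbb EM(\sigma)\le\frac{2048\,NK}{\Delta_*^2}\log T+O(\log\log T).$$

**The rounds after $\sigma$.** If $\sigma<T$, then $M(\sigma)>n$. Since $\log T=o(n)$, inequality (8) then forces $M(t_1)\ge cn$ or $Z\ge cn$, for a constant $c>0$. Markov's inequality with (6) and Chebyshev's inequality with (7) give
$$\mathbb P(\sigma<T)=O\big((\log\log T)/n\big).$$
Apply Lemma 6 on the event $\{\sigma<T\}\in\mathcal F_\sigma$:
$$\mathbb E[M(T)-M(\sigma)]\le C\big(\mathbb EM(t_1)+(n+N+\log T)\,\mathbb P(\sigma<T)\big)=O(\log\log T).$$
Adding this to the bound on $\mathbb EM(\sigma)$ proves part (ii). ∎

### D.4 Departures

Under the $\alpha$-condition, replace the sequence of Lemma 2 by one with $2N$ stages. First the agents, in the right order, delete the arms worse than their own. Then, in the left order, they delete the better ones. The arguments for Theorem 2(iii) and Lemma 2 give (1) with $l(k)=j$.

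This remains true for every present agent whichever pairs have left, because a departed agent blocks nobody and a departed arm pays zero. For the same reason, departures cannot reduce $\Delta_*$. Sections D.2 and D.3 use these two facts only round by round. They therefore apply unchanged if a departed agent's slacks are frozen and it is charged no further mistakes. ∎
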